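\documentclass[letterpaper, conference, twocolumn, final]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DiMILP}{\texttt{DiMILP}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\ag}[1]{\mathsf{#1}}
\newcommand{\diam}{d_{\mathcal{G}}}

\begin{document}

\title{An $\Omega(M^{d-5})$ Round Lower Bound for a Distributed\\
Cutting Plane Algorithm on a Fixed Integer Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \DiMILP\ algorithm of Testa, Rucco and Notarstefano solves mixed integer
linear programs with integer optimal cost in finitely many communication
rounds. It is initialized with an artificial box $[-M,M]^d$, where $M$ only has
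to be large enough. In this paper we show that finiteness cannot be improved to
much better than an enumeration of this box. For each $d\ge6$ we construct one
integer program, independent of $M$, with $2d-4$ constraints and small integer
coefficients. Its linear relaxation is a single integer point, so a centralized
method needs no cut. We place one constraint at each node of a static directed
cycle of $N\ge 2d-4$ agents, in a prescribed order. For every integer
$M\ge\max\{50,d\}$, \DiMILP\ in exact arithmetic then needs more than
$N\binom{M-5}{d-5}$ rounds, while $N(2M+1)^d$ rounds suffice. The lower bound
extends to the journal version of the algorithm when the cycle is active in
every second round.
\end{abstract}

\section{Introduction}
Mixed Integer Linear Programs (MILPs) model many decisions in networked control,
and their constraints are often held by different agents. Testa, Rucco and
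Notarstefano~\cite{TRN17} proposed a peer-to-peer algorithm for this setting,
called \DiMILP. Each agent solves a small linear program (LP), generates cuts,
and stores and transmits only a basis. Their convergence theorem gives no bound
on the number of rounds. In their experiments, on random problems in two
variables, a small multiple of the graph diameter was enough. In this paper we
ask what bound can be guaranteed.

The related work falls into two groups: distributed constraint exchange, and the
complexity of centralized cutting plane methods. In the first group, the
constraints consensus algorithm of Notarstefano and Bullo~\cite{NB11} solves LPs
by exchanging bases. \DiMILP\ adds Gomory's mixed integer cuts~\cite{Gom60} and a
cut that rounds up the cost. The journal version~\cite{TRN20} reorders the local
operations and gives an $\epsilon$-suboptimal variant for general costs; see also
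the survey~\cite{NNC19}. We know of no earlier bound that relates the running
time of these MILP algorithms to their artificial bounding box.

In the second group, Jeroslow and Kortanek~\cite{JK71} showed that Gomory's
fractional algorithm can need arbitrarily many cuts in fixed dimension as the
data grow. Chv\'atal, Cook and Hartmann~\cite{CCH89} proved lower bounds for
Chv\'atal--Gomory proofs. The link between lexicographic cutting plane methods
and enumeration is developed in~\cite{NV82,BFZ10,CDDR21}. On the positive side,
suitable split cuts solve planar integer programs in polynomial
time~\cite{BCDJ21}. Bhardwaj and Narayanan~\cite{BN26} recently obtained
polynomial-size split proofs of the integer hull for pure integer problems in
every fixed dimension.

Our main contribution is a fixed integer program in $d$ variables on which
\DiMILP\ needs $\Omega(NM^{d-5})$ rounds. Here $M$ is the integer half-width of
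the box, $N$ is the number of agents, and the constant depends only on $d$. Each
agent holds one constraint, and the network is the directed cycle used in the
experiments of~\cite{TRN17}, with the constraints placed in a prescribed order.
The upper bound $N(2M+1)^d$ shows that the dependence on $N$ is exact and that
the exponent of $M$ is optimal up to an additive $5$.

The centralized lower bounds above rely on relaxations that are hard to tighten.
Our relaxation consists of one integer point. Gomory's centralized algorithm
stops without a cut, and \DiMILP\ \emph{with its cuts disabled} converges within
a number of rounds that does not depend on $M$. The delay arises because each cut
expels from the basis the constraint that caused it. Two agents first exploit
this to turn $M$ into large cut coefficients. They tighten each other's bounds in
alternation, as in the slow examples of integer bound
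propagation~\cite{BKNV11}. The large coefficients then make all later cuts behave
like the lexicographic inequalities of~\cite{CDDR21}, and the network becomes a
counter with $d-5$ digits.

Section~\ref{sec:setup} gives the set-up, and Section~\ref{sec:cuts} recalls the
cuts and the algorithm. The instance is described and analyzed in
Section~\ref{sec:main}. Section~\ref{sec:num} evaluates the bound, and
Section~\ref{sec:concl} concludes. The upper bound is proved in the Appendix.

\section{Problem set-up}\label{sec:setup}
We use the following special case of the MILP in~\cite{TRN17}:
\begin{equation}\label{eq:IP}
\begin{split}
\min_z\;& z_1\\
\text{subj. to}\;& a_i^\top z\le b_i,\quad i=1,\dots,N,\\
& z\in\integer^d .
\end{split}
\end{equation}
Let $P$ be the set of real solutions of the inequalities, and let $z^\star$ be
the lexicographically smallest integer point of $P$. Agent $i$ knows the $i$-th
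constraint and the box $H_M=[-M,M]^d$, where $M$ is an integer and
$z^\star\in H_M$. In round $t=1,2,\dots$ it receives the bases that its
in-neighbors held at the end of round $t-1$. All arithmetic is exact.

\paragraph*{Notation}
A \emph{form} is an affine function $s$, which we identify with the constraint
$s\ge0$. We write $\preceq$ for the lexicographic order and put
$a^\pm=\max\{\pm a,0\}$. The \emph{solution} of an LP is its lexicographically
smallest feasible point. A \emph{basis} is a set of $d$ linearly independent
constraints that are tight at the solution and have the same solution. Repeated
copies of a constraint count once. We make no assumption on how the solver
chooses among bases.

\section{Cutting Planes and Constraint Exchange}\label{sec:cuts}
\subsection{Mixed integer Gomory cuts}
Let $s_1,\dots,s_d$ be a basis, and let $z_j$ be the first fractional coordinate
of its solution. Write
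\begin{equation}\label{eq:row}
z_j=\zeta+\sum_i\alpha_is_i,\qquad f=\zeta-\lfloor\zeta\rfloor .
\end{equation}
The Mixed Integer Gomory (MIG) cut of~\cite{TRN17,TRN20} treats all slacks as
continuous. It is the intersection cut
$\sum_i(\alpha_i^+/(1-f)+\alpha_i^-/f)s_i\ge1$, which holds at every integer point
satisfying the basis. Multiplying by $1-f$ and using~\eqref{eq:row}, we can write
it as
\begin{equation}\label{eq:mig}
z_j-\lceil\zeta\rceil+\frac1f\sum_i\alpha_i^-s_i\ge0 .
\end{equation}
Thus the cut discards the positive coefficients of the row and amplifies the
negative ones by $1/f$.

\subsection{The distributed algorithm}
In \DiMILP, agent $i$ initializes $(z^{[i]},B^{[i]})$ to the solution and a basis
of the LP formed by its own constraint and $H_M$. In each round it performs two
steps.
\begin{enumerate}
\item It solves the LP formed by its own constraint, $H_M$, its own basis, the
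received bases, and the cost-based cut $z_1\ge\lceil z^{[i]}_1\rceil$. Let
$(z_{LP},B_{LP})$ be the result.
\item If $z_{LP}$ is integer, this is its new state. Otherwise it adds the
cut~\eqref{eq:mig} to $B_{LP}$. Its new state is the solution and a basis of these
$d+1$ constraints, computed by the routine \textsc{Pivot}.
\end{enumerate}

Gomory's lexicographic argument gives the following benchmark, proved in the
Appendix.

\begin{proposition}[Enumeration bound]\label{prop:upper}
On a static strongly connected digraph of diameter $\diam$, every agent running
\DiMILP\ on~\eqref{eq:IP} holds $z^\star$ after $(\diam+1)(2M+1)^d$ rounds.
\end{proposition}

\section{A Lower Bound for Distributed MILP}\label{sec:main}
\subsection{Instance description}\label{sec:instance}
Fix $d\ge6$ and put $k=d-5$. The variables, in order, are
\[
z=(u,w,x_1,\dots,x_{k+1},v_1,v_2),
\]
so the cost is $u$. Define
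\[
T_j=x_1+\dots+x_j,\qquad \sigma=T_{k+1}.
\]
Agent $\ag W$ holds $w\ge0$, and agent $\ag O$ holds $u-dw\ge0$. Each agent in
the table below holds
\begin{equation}\label{eq:lift}
g(x,v)-g(0,0)\,u-d\,w\ge0
\end{equation}
for its form $g$.
\[
\begin{array}{lll}
\text{agent}&\text{form }g&\\ \hline
\ag L_j& T_j& 1\le j\le k+1\\
\ag U_j& 3-2x_{j+1}& 1\le j\le k-1\\
\ag U_k& 1-2\sigma&\\
\ag V_1& 4v_1-2v_2+\sigma+1&\\
\ag V_2& 24v_2-24v_1+23&\\
\ag A& -4v_2-4x_1-11&
\end{array}
\]
There are $2d-4$ constraints. Their data are integers of absolute value at most
$\max\{24,d\}$. For $N\ge2d-4$, the agents form a directed cycle in the order
\begin{equation}\label{eq:cycle}
\begin{split}
&\ag O,\ \ag L_1,\dots,\ag L_k,\ \ag U_k,\ \ag L_{k+1},\ \ag V_1,\ \ag V_2,\ \ag A,\\
&\qquad \ag U_{k-1},\dots,\ag U_1,\ \ag O',\dots,\ag O',\ \ag W .
\end{split}
\end{equation}
The $N-2d+4$ agents $\ag O'$ hold copies of the constraint of $\ag O$. From now
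on, $M\ge\max\{50,d\}$.

\begin{lemma}[Trivial relaxation]\label{lem:point}
$P=\{(1,0,\dots,0)\}$.
\end{lemma}
\begin{proof}
The stated point satisfies every constraint. Conversely, take a point of $P$, and
denote the left side of~\eqref{eq:lift} by the name of the agent. Then
\begin{align*}
6\ag V_1+\ag V_2+3\ag A+3\ag U_k+12\ag L_1&=u-1-25dw,\\
\ag U_k+2\ag L_{k+1}&=1-u-3dw .
\end{align*}
Both sums are nonnegative, and $w\ge0$. Hence $w=0$, $u=1$, and every term on the
left vanishes. This gives $x_1=\sigma=v_2=v_1=0$. For $2\le j\le k$ we have
$x_j\le0$ and $T_j\ge0$, so $x_j=0$ by induction. Finally, $\sigma=0$ gives
$x_{k+1}=0$.
\end{proof}

The idea is as follows. Agents $\ag V_1$ and $\ag V_2$ repeatedly halve the
distance of $v$ from the origin. After about $\log_2M$ trips around the cycle,
their cuts have a very large coefficient on $\sigma$. Agent $\ag A$ can then
satisfy its constraint by a tiny increase of $x_{k+1}$. Since $f$ is tiny, its cut
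is very steep, and this property passes to the cuts of the agents $\ag U_j$. Those
agents increment a counter with digits $T_1,\dots,T_k$, and the agents $\ag L_j$
reset the digits after a carry.

\subsection{Instance analysis}
The proof has three steps. First, we eliminate $u$ and $w$ and compute the cuts on
$v$. Second, we define an ideal counter and compute the cuts that increment it.
Finally, we show that \DiMILP\ follows this counter, although every agent updates
in every round and reuses its own old basis.

We say that round $t$ is the \emph{turn} of the $t$-th agent of~\eqref{eq:cycle},
counted cyclically. \emph{Lap} $r$ consists of rounds $(r-1)N+1,\dots,rN$.

The corner $(-M,\dots,-M)$ strictly satisfies all constraints of the instance
except that of $\ag W$. For~\eqref{eq:lift}, note that the term $-dw$ equals $dM$
there, while the other terms sum to at least $-(k+3)M$. Hence every agent other
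than $\ag W$ stays at the corner until its first turn, with the lower box
constraints as its basis. Agent $\ag W$ has the same basis, with $w\ge0$ in place
of $w\ge-M$. In round $1$, agent $\ag O$ combines $w\ge0$ with its own constraint
and moves to the subspace $\Pi=\{u=w=0\}$.

\begin{lemma}[Restriction]\label{lem:restrict}
Suppose an LP contains $w\ge0$ and at least one of $u\ge0$ and $u-dw\ge0$.
Suppose its restriction to $\Pi$ has a solution at which exactly $d-2$ constraints
other than these three are tight. Then this point solves the LP. Every basis
consists of those $d-2$ constraints, $w\ge0$, and one of $u\ge0$ and $u-dw\ge0$.
The MIG cut restricts to the MIG cut of the restricted LP.
\end{lemma}
\begin{proof}
Feasible points have $u,w\ge0$, which proves the first claim. A basis contains at
most two of the three named constraints, so it contains all the other tight ones.
It must contain $w\ge0$, since otherwise one of its rays has $u=0$ and $w<0$.
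Setting $u=w=0$ in~\eqref{eq:row} and~\eqref{eq:mig} proves the last claim.
\end{proof}

The lemma also applies to the LP solved by \textsc{Pivot}. While the local costs
are $-M$ or $0$, the only cost-based cuts are $u\ge-M$ and $u\ge0$. We therefore
work on $\Pi$, where the constraints are the forms in the table. For each LP we
will exhibit exactly $d-2=k+3$ tight forms.

Put $m_r=\lfloor M/2^r\rfloor$, and let $R$ be the first index with $m_R\le2$.
Then $R\ge2$ and $m_0>\dots>m_R\ge1$. Set $K_0=0$ and
\begin{equation}\label{eq:K}
K_r=\frac{48K_{r-1}+1}{4f_r},\qquad 1\le r\le R,
\end{equation}
where $f_r=3/4$ if $m_{r-1}$ is even and $f_r=1/4$ otherwise. Define
\[
e_1^r=v_1+m_r+K_r\sigma,\quad e_2^r=v_2+m_r+24K_r\sigma .
\]
In particular, $e_1^0$ and $e_2^0$ are box constraints. We have
$K_r\ge16^{r-1}/3$ for $r\ge1$, and $2^R>M/3$. Since $M\ge50$, it follows that
\begin{equation}\label{eq:large}
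K_{R-1}>\frac{M^4}{62208}>2M,\quad 24K_R>\frac{M^4}{162}>5M^2 .
\end{equation}

\begin{lemma}[Amplification]\label{lem:amp}
Let $1\le r\le R$, and let $g$ be the form of the agent named in each case.
\begin{enumerate}
\item[i)] For $\ag V_1$, the LP given by $T_1,\dots,T_{k+1},e_2^{r-1},g$ has
solution $x=0$, $v=(-m_{r-1}/2-1/4,\,-m_{r-1})$. Its cut is $e_1^r$.
\item[ii)] For $\ag V_2$, the LP given by $T_1,\dots,T_{k+1},e_1^{r},g$ has
solution $x=0$, $v=(-m_r,\,-m_r-23/24)$. Its cut is $e_2^r$.
\end{enumerate}
In both cases \textsc{Pivot} replaces $g$ by the cut.
\end{lemma}
\begin{proof}
In each case all the listed forms vanish at the solution. The rows~\eqref{eq:row}
are, respectively,
\begin{align*}
v_1&=-\tfrac12m_{r-1}-\tfrac14+\tfrac14g+\tfrac12e_2^{r-1}
     -\tfrac14(48K_{r-1}+1)\sigma,\\
v_2&=-m_r-\tfrac{23}{24}+\tfrac1{24}g+e_1^r-K_r\sigma .
\end{align*}
The fractional parts are $f_r$ and $1/24$, so~\eqref{eq:mig} gives the stated cuts.
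Replace $g$ by the cut and solve again. At the new solution, $g$ equals
$2m_{r-1}-4m_r+1>0$ in case i) and $23$ in case ii). Hence $g$ is the constraint
that leaves the basis.
\end{proof}

We now describe the part of a basis that determines $x$.

\begin{definition}[Frame]
A \emph{frame} with \emph{apex} $p\in\integer^{k+1}$ is a list
$(s_1,\dots,s_{k+1})$ of forms vanishing at $p$. The form $s_j$ at \emph{level}
$j$ is a \emph{box form} $x_j+M$, a \emph{sum form} $T_j$, or a \emph{steep form}
\[
x_j-p_j+\sum_{i<j}\lambda_is_i ,
\]
where all $\lambda_i\ge0$, and $\lambda_{j-1}\ge5M$ if $j\ge2$. A box form is
followed only by box forms. A steep form at level $k+1$ has $\lambda_i=0$ for
$i<k$.
\end{definition}

Each $s_j$ bounds $x_j$ from below in terms of earlier coordinates, so $p$ is the
solution of the frame. If $s_j$ is not a box form, then
\begin{align}
T_j&=T_j(p)+s_j-\sum_{i<j}\mu_is_i,&&\text{all }\mu_i\ge0,\label{eq:T}\\
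x_j&=p_j+s_j-\sum_{i<j}\nu_is_i,&&\nu_{j-1}\ge1\text{ if }j\ge2.\label{eq:x}
\end{align}
These follow by induction on $j$. For a sum form, \eqref{eq:T} is trivial,
and~\eqref{eq:x} follows from $x_j=T_j-T_{j-1}$. For a steep form, \eqref{eq:x} is
the definition, and~\eqref{eq:T} follows from $T_j=T_{j-1}+x_j$ and
$\lambda_{j-1}\ge1$.

Frames change by two kinds of \emph{moves}. To \emph{restore} level $j$, when it
holds the first box form, is to replace that form by $T_j$. To \emph{increment}
level $j$ is to replace $s_j$ by a steep form that raises $p_j$ by one, and to
replace all later forms by box forms.

Let $F(0)$ consist of box forms. The agent whose turn is $t$ changes $F(t-1)$, with
apex $p$, into $F(t)$ by the following rules.
\begin{itemize}
\item $\ag L_j$ restores level $j$ if it holds a box form.
\item $\ag A$ increments level $k+1$ in every lap $r\ge R$.
\item $\ag U_k$ increments level $k$ if $\sigma(p)=1$.
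\item $\ag U_j$, for $j<k$, increments level $j$ if $p_{j+1}=2$.
\end{itemize}
In all other cases $F(t)=F(t-1)$. These rules determine the apexes and the types
of the forms. The coefficients of the steep forms will be those of the MIG cuts.
Put
\[
t^\star=N\binom{M-5}{d-5}.
\]

\begin{lemma}[Counter]\label{lem:counter}
For $t\le t^\star$, the apex $p$ of $F(t)$ has $p_1\le M-d$. At each level $j$
without a box form, $0\le T_j(p)\le M-5$ and $|p_j|\le M-5$.
\end{lemma}
\begin{proof}
At such a level, $T_j(p)$ counts the increments since the last restoration. In lap
$1$ all levels are restored. No further move occurs until the turn of $\ag A$ in
lap $R$.

Suppose $\ag A$ finds a frame without box forms, with
$\tau=(T_1(p),\dots,T_k(p))$ and $\sigma(p)=0$, and increments level $k+1$. If
$k=1$ or $p_k\le1$, then $\ag U_k$ raises $\tau_k$ by one and $\ag L_{k+1}$ restores
the last level. Otherwise $p_k=2$. Then $\ag U_{k-1},\ag U_{k-2},\dots$ increment in
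consecutive rounds, until one of them produces a coordinate $p_j\le1$ or
increments level $1$. The later levels are then restored, and $\ag U_k$ makes no
move. In both cases $\ag A$ again finds a frame without box forms and with
$\sigma(p)=0$.

Thus the vectors $\tau$ found by $\ag A$ in laps $R,R+1,\dots$ start at $0$, increase
lexicographically, and skip no nonnegative integer vector with
$\tau_j\le\tau_{j-1}+1$ for $2\le j\le k$. They include the $\binom{M-5}{k}$
vectors with
\[
M-d\ge\tau_1\ge\dots\ge\tau_k\ge0 .
\]
Since $R\ge2$, the last of these is found after round $t^\star$. Hence
$p_1\le M-d$ until then.

Among $p_2,\dots,p_k$, at most one equals $2$ and the others are at most $1$. So
$T_j(p)\le p_1+j\le M-5$ for $j\le k$. Finally, $\sigma(p)\le1$ and
$p_j=T_j(p)-T_{j-1}(p)$, with $T_0=0$.
\end{proof}

We call $x\in[-M,M]^{k+1}$ \emph{close} to a frame with apex $p$ if all forms of
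the frame are nonnegative at $x$, and
\[
x_i\ge p_i-\tfrac12,\quad T_i(x)\ge T_i(p)-\tfrac12\qquad(i\le k).
\]

\begin{lemma}[Increments]\label{lem:inc}
Suppose the rules prescribe an increment of level $j$ in round $t\le t^\star$, by
an agent with form $g$. Consider the LP given by $F(t-1)=(s_1,\dots,s_{k+1})$, by
$g$, and by the pair $(e_1^R,e_2^R)$ if the agent is $\ag A$, or $(e_1^0,e_2^0)$
otherwise.
\begin{enumerate}
\item[i)] At its solution $s_j$ is positive, its other $d-2$ forms vanish, and all
remaining box constraints hold strictly. The point $x$ is close to $F(t-1)$.
\item[ii)] Its cut is a steep form that increments level $j$, and \textsc{Pivot}
replaces $g$ by this cut.
\item[iii)] If the agent is $\ag U_k$ or $\ag U_{k-1}$, the solution has
$\sigma\ge1/2$. If it is $\ag A$, then $\sigma>0$, and $v_1,v_2>-3$ in lap $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be the apex of $F(t-1)$.

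\emph{Agent $\ag A$.} Here $s_{k+1}=\sigma$ and $s_1=x_1-p_1$. Put $K=24K_R$.
Adding $g/4$ to $e_2^R$ gives
\[
\sigma=f+\frac{s_1+e_2^R+g/4}{K},\qquad f=\frac{p_1+11/4-m_R}{K}.
\]
By Lemma~\ref{lem:counter} and~\eqref{eq:large}, $0<f\le(M-1)/K<1$. The solution
has $x_i=p_i$ for $i\le k$, $\sigma=f$, and
\[
v_1=-m_R-Kf/24,\qquad v_2=-p_1-11/4 .
\]
This proves i). It also proves iii), because $p_1=0$ in lap $R$.

The first fractional coordinate is $x_{k+1}=\sigma-T_k$. By~\eqref{eq:T}, the only
negative coefficient in its row is that of $s_k$. It equals $-1$ if $k\ge2$, and
$-1+1/K$ if $k=1$. The cut is therefore $x_{k+1}-p_{k+1}-1+\lambda s_k$, with
\[
\lambda\ge\frac{K-1}{M-1}\ge5M .
\]
With this cut in place of $g$, the solution has $\sigma=1$ and $g=4K(1-f)>0$. This
proves ii).

\emph{Agent $\ag U_j$.} Now $s_{j+1}$ is steep. We express $g$ through the frame,
using the definition of $s_{j+1}$ and, for $j=k$, also~\eqref{eq:T}. This gives
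\begin{equation}\label{eq:g}
g=-1-2s_{j+1}+\gamma s_j+\sum_{i<j}\gamma_is_i ,
\end{equation}
where $\gamma\ge2(5M-1)\ge5M$ and all $\gamma_i\ge0$. Put $f=1/\gamma$.
Lexicographic minimization first sets $s_i=0$ for $i<j$. It then sets $s_j=f$,
which forces $g=s_{j+1}=0$, and finally sets the later forms to zero. In
particular, $x_j=p_j+f$.

If $j=k$, then $\sigma=1/2$. If $j<k$, then $x_{j+1}=p_{j+1}-1/2$ and all later
coordinates agree with $p$. Indeed, for $j\le k-2$ the later forms are box forms,
because $\ag U_{j+1}$ has just moved. For $j=k-1$ the last form is
$x_{k+1}-p_{k+1}+\lambda s_k$, and $s_k=0$; in this case $\sigma=1/2+f$. No
coordinate moves by as much as $1$, so i) and iii) follow.

Solve~\eqref{eq:g} for $s_j$ and substitute into~\eqref{eq:x}. In the resulting row
of $x_j$, only $s_1,\dots,s_{j-1}$ can have negative coefficients. If $j\ge2$, that
of $s_{j-1}$ is at most $-1$. Since $1/f\ge5M$, the cut~\eqref{eq:mig} is steep.
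With the cut in place of $g$, the solution has $s_j=1$ and $s_{j+1}=0$, so
$g=\gamma-1>0$. This proves ii).
\end{proof}

At its turn, an agent still holds its basis from the previous lap. The next lemma
controls these old constraints.

\begin{lemma}[Old forms]\label{lem:old}
Let $0\le t'\le t\le t^\star$ and $t-t'\le N$, and let $x$ be close to $F(t)$.
Consider a steep form of $F(t')$, or a sum form of $F(t')$ other than $\sigma$.
Either it has remained in the frame through round $t$, or it is positive at $x$.
\end{lemma}
\begin{proof}
Write $F(t')=(s'_1,\dots,s'_{k+1})$, with apex $p'$. Let $i$ be the lowest level at
which a move occurs in rounds $t'+1,\dots,t$. If there is none, we are done. The
forms at levels below $i$ are unchanged, hence nonnegative at $x$. If $s'_i$ is a
box form, so are all later forms of $F(t')$, and we are done again.

Otherwise level $i$ has been incremented. If $i=k+1$, then $s'_i=\sigma$, which is
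excluded. So let $i\le k$. Closeness gives $x_i\ge p'_i+1/2$ and
$T_i(x)\ge T_i(p')+1/2$. Therefore $s'_i(x)\ge1/2$, whether $s'_i$ is a sum form or
a steep form.

We claim that no $s'_l$ with $i<l\le k$ is a sum form. Let $t_1\in(t',t]$ be a round
in which $\ag U_i$ increments. In the same lap, $\ag U_{l-1}$ increments in some
round $t_2\le t_1$. Level $l$ holds a box form in $F(t_2),\dots,F(t_1)$, and
$T_l\ge2$ at the apex of $F(t_2-1)$. If $s'_l=T_l$, then $t'<t_2$, and level $l$ is
incremented twice in rounds $t'+1,\dots,t_2-1$. These are fewer than $N$ rounds,
and only one agent increments level $l$. This proves the claim.

So each steep form at a level $l>i$ is preceded by steep forms at levels
$i+1,\dots,l-1$. By induction on $l$,
\[
s'_l(x)\ge-2M+5M\,s'_{l-1}(x)\ge M/2\ge1/2 .
\]
\end{proof}

We now complete $F(t)$ to a set $S(t)$ of $d-2$ forms by adding a pair of bounds
on $v$. The \emph{first phase} ends just before the turn of $\ag A$ in lap $R$.
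During this phase the pair starts as $(e_1^0,e_2^0)$, and in lap $r$ agent
$\ag V_i$ replaces $e_i^{r-1}$ by $e_i^r$. In the \emph{second phase} the pair
depends only on whose turn it is:
\[
\begin{array}{ll}
\ag L_{k+1}:\ (e_1^{R-1},e_2^{R-1}),& \ag V_1:\ (e_1^{R},e_2^{R-1}),\\[2pt]
\ag V_2:\ (e_1^{R},e_2^{R}),& \text{all others}:\ (e_1^0,e_2^0).
\end{array}
\]
Thus $\ag L_{k+1}$, $\ag V_1$ and $\ag V_2$ keep their pairs from lap $R$. The
solution of $S(t)$ is integer, because $\sigma=0$ whenever the pair is not
$(e_1^0,e_2^0)$.

\begin{lemma}[Execution]\label{lem:exec}
Consider \DiMILP\ up to round $t^\star$. From its first turn on, each agent has its
solution in $\Pi$. The agent whose turn is $t$ ends that round with a basis that,
together with $H_M$, contains $S(t)$. Any other forms in this basis belong to
$S(t-1)$. From round $t+1$ until just before its next turn, its basis on $\Pi$ is
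exactly $S(t)$.
\end{lemma}
\begin{proof}
We use induction on the rounds. Every LP contains $H_M$ and the agent's own form
$g$, if it has one. By the induction hypothesis, the LP at turn $t$ also contains
$S(t-1)$, possibly some forms of $S(t-2)$, and $S(t-N)$ if $t>N$. In each later
round before the agent's next turn, its other forms are those of $S(t)$ and
$S(t-1)$.

For each LP we choose a candidate solution, given by $d-2$ of its forms. At a turn
of $\ag V_1$ or $\ag V_2$ in the first phase, take the point of
Lemma~\ref{lem:amp}. At a turn with an increment, take the point of
Lemma~\ref{lem:inc}. In all other cases take the solution of $S(t)$. This set is
contained in the LP: a restored sum form is the agent's own constraint, and a pair
kept from lap $R$ is in its own basis. We check that every other form is positive
at the candidate.

\emph{Box constraints and old frames.} The box constraints are covered by
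Lemmas~\ref{lem:amp}--\ref{lem:inc}. Lemma~\ref{lem:old} covers the forms of earlier
frames, except $\sigma$. We apply it to $F(t-1)$ at a turn with an increment, and to
$F(t)$ otherwise.

\emph{The agent's own form.} It belongs to the candidate basis whenever a cut is
made. At the solution of $S(t)$ we have the following.
\begin{itemize}
\item For $\ag L_j$, it is in the frame or is at least $1$.
\item For $\ag U_j$, it is positive, since $p_{j+1}\le1$ if $j<k$, and
$\sigma\le0$ if $j=k$.
\item For $\ag V_1$ and $\ag V_2$, it is positive by the proof of
Lemma~\ref{lem:amp}.
\item For $\ag A$, it equals $4m_r-11>0$ in lap $r<R$, and $4M-4p_1-11>0$
afterwards.
\end{itemize}

\emph{The form $\sigma$ and the forms $e_i^r$ with $r\ge1$.} There are three cases.

First, suppose that $t$ is in the first phase, or that the agent is $\ag L_{k+1}$,
$\ag V_1$ or $\ag V_2$. Whenever any of these forms is present, $\sigma$ belongs to
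the candidate basis. So $e_i^r=v_i+m_r$ at the candidate. Since $m_r$ is strictly
decreasing, the highest index present gives the unique strongest bound on $v_i$.
If no cut is made, this is the bound listed in $S(t)$. If a cut is made on $v_i$,
the point of Lemma~\ref{lem:amp} strictly satisfies all earlier bounds on $v_i$.

Second, consider a turn of $\ag A$ in the second phase. Here $\sigma>0$, and
$e_1^R,e_2^R$ are in the candidate basis. The only other such forms are
$e_1^{R-1},e_2^{R-1}$, which are present only in lap $R$. They are positive by
Lemma~\ref{lem:inc}\,iii), because $m_{R-1}\ge3$.

Third, in the remaining LPs the candidate has $v=(-M,-M)$. The forms in question
occur only at $\ag A$ between turns, at the turns of the successor of $\ag A$, and
at an agent's first turn in the second phase. In each case $\sigma\ge1/2$. Indeed,
$\ag A$ leaves $\sigma=1$, no $\ag U_j$ with $j<k$ moves during these first turns,
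and Lemma~\ref{lem:inc}\,iii) covers the increments by $\ag U_{k-1}$ and
$\ag U_k$. The only indices present are $r=R-1$ and $r=R$, so~\eqref{eq:large} gives
\[
e_i^r\ge-M+K_{R-1}/2>0 .
\]

Hence the candidate solves the LP, and exactly $d-2$ forms are tight.
Lemma~\ref{lem:restrict} applies. If the candidate is the solution of $S(t)$, it is
integer and no cut is made. Otherwise Lemma~\ref{lem:amp} or~\ref{lem:inc} gives the
output of \textsc{Pivot}. It consists of the new cut and of forms from $S(t-1)$ or
$H_M$. Together with $H_M$ it contains $S(t)$, which completes the induction.
\end{proof}

The main result now follows.

\begin{theorem}[Round complexity of \DiMILP]\label{thm:main}
Let $d\ge6$ and $N\ge2d-4$. Consider the integer program of
Section~\ref{sec:instance}, with one constraint per agent on the static directed
cycle~\eqref{eq:cycle}. Its data do not depend on $M$, and its relaxation is a single
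integer point of cost $1$. For every integer $M\ge\max\{50,d\}$, every agent running
\DiMILP\ has cost at most $0$ throughout the first
\[
N\binom{M-5}{d-5}
\]
rounds. Every agent holds the optimal solution after $N(2M+1)^d$ rounds.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:point} describes the relaxation. An agent has cost $-M$ before its
first turn. By Lemma~\ref{lem:exec}, it has cost $0$ from then through round
$t^\star$. The last claim is Proposition~\ref{prop:upper} with $\diam=N-1$.
\end{proof}

The instance satisfies the assumptions of~\cite{TRN17}: $P$ is bounded, the optimal
cost is integer, and the box is inactive.

For comparison, disable both kinds of cuts, which gives constraints
consensus~\cite{NB11}. Every local solution is then determined by $d$ of the $4d-4$
constraints of the instance and the box. Until it equals $z^\star$, the largest
local solution violates some agent's constraint, so it increases within $N-1$
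rounds. Thus $N\binom{4d-4}{d}$ rounds suffice for all the values of $M$ above.

Finally, consider algorithm INT-DiCUT-MILP of~\cite{TRN20}, with one MIG cut per
round. It has the same initialization and no separate pivot. In each round an agent
first generates the two cuts from its stored state. It then solves one LP containing
these cuts, its own constraint, $H_M$, its own basis and the received bases.

\begin{corollary}[Journal version]
Take the instance and parameters of Theorem~\ref{thm:main}. Let the communication
graph be the cycle~\eqref{eq:cycle} in odd rounds, and let it have no edges in even
rounds. Then every agent running INT-DiCUT-MILP has cost at most $0$ throughout the
first $2N\binom{M-5}{d-5}$ rounds.
\end{corollary}
\begin{proof}
We show by induction that, after $2t$ rounds, an agent whose last turn in \DiMILP\
was $t'\le t$ holds $S(t')$. The other agents hold their initial states.

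All these states are integer, so round $2t+1$ generates no MIG cut. Its LPs are
those of round $t+1$ of \DiMILP, with some strictly satisfied forms omitted. They
have the same solutions and, on $\Pi$, the same bases. In round $2t+2$, only an agent
with a fractional solution changes its solution, and it generates the same cut on
$\Pi$ as in \DiMILP. Its LP contains $S(t+1)$. Its other forms come from $S(t)$, its
own constraint and $H_M$. By the proof of Lemma~\ref{lem:exec}, they are positive at
the solution of $S(t+1)$. So its new basis is $S(t+1)$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
The numbers in this section are evaluations of the formulas above, not simulation
results. We take $M=150$, the value used in~\cite{TRN17}. Then $R=6$ and
\[
(m_1,\dots,m_6)=(75,37,18,9,4,2).
\]
The coefficients $K_1,\dots,K_6$ in~\eqref{eq:K} are
\[
\tfrac13,\quad 17,\quad 817,\quad \tfrac{39217}{3},\quad 627473,\quad
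\tfrac{30118705}{3}.
\]
The counter therefore starts in the sixth lap. With $N=2d-4$ agents,
Theorem~\ref{thm:main} gives the following lower bounds.
\[
\begin{array}{rrr}
d&N&\text{rounds}\\ \hline
6&8&1{,}160\\
8&12&5{,}971{,}680\\
10&16&7{,}970{,}998{,}464
\end{array}
\]
In each case the data have absolute value at most $24$, and one centralized LP solve
gives the optimum.

\section{Conclusion}\label{sec:concl}
We constructed, for each $d\ge6$, a fixed integer program on which \DiMILP\ needs
$\Omega(NM^{d-5})$ rounds over a directed cycle, although the linear relaxation is a
single integer point. Hence the finite-time guarantee cannot be strengthened to a
bound that depends only on the problem and the network. The result concerns the cuts
and update rules of~\cite{TRN17,TRN20}, and does not cover variants that retain
additional constraints. It remains open where the worst-case exponent lies between
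$d-5$ and $d$, and whether the lower bound holds for the journal version on a static
graph.

\appendix[Proof of the enumeration bound]
We prove Proposition~\ref{prop:upper} by adapting the classical lexicographic
argument~\cite{Gom60,NV82}. By induction, all cuts hold at $z^\star$ and all local
solutions are $\preceq z^\star$. Let $\xi^i(t)\in H_M$ be the point $z_{LP}$ of agent
$i$ in round $t$. For $\xi\in H_M$, let $\rho(\xi)$ be the smallest integer point of
$H_M$ that is $\succeq\xi$. We claim that
\begin{equation}\label{eq:step}
\xi^l(t+1)\succeq\rho(\xi^i(t))
\end{equation}
whenever $l=i$ or $l$ is an out-neighbor of $i$.

Write $\xi=\xi^i(t)$, and let $\hat z$ be the solution held by agent $i$ at the end
of round $t$. Then $\xi^l(t+1)\succeq\hat z\succeq\xi$, which proves the claim if
$\xi$ is integer. Otherwise, let $j$ be its first fractional coordinate, so that
\[
\rho(\xi)=(\xi_1,\dots,\xi_{j-1},\lceil\xi_j\rceil,-M,\dots,-M).
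\]
If $\hat z$ differs from $\xi$ before coordinate $j$, then $\hat z\succ\rho(\xi)$.
Suppose it does not. All rays of the basis are lexicographically positive, so
$\hat z-\xi$ uses only rays whose first $j-1$ coordinates vanish. These rays have
nonnegative coefficients in~\eqref{eq:row}. The cut~\eqref{eq:mig} therefore gives
$\hat z_j\ge\lceil\xi_j\rceil$. Since $\xi^l(t+1)\in H_M$, the claim follows.

Now suppose that $\xi^i(t)\succeq q$ for an integer point $q\prec z^\star$ of $H_M$.
Then $q$ violates the constraint of some agent $l$, so $\xi^l(t+\diam)\succ q$.
By~\eqref{eq:step}, one round later this agent's LP solution is at least the next
integer point of $H_M$. Hence some agent reaches $z^\star$ by round
$1+(\diam+1)\big((2M+1)^d-1\big)$, and all agents reach it within $\diam$ further
rounds.

\end{document}
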